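# Inlier Rate Estimation via Nested Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Litman, Korman, Bronstein and Avidan estimate the inlier rate of a set of matches by minimizing, over candidate rates $p$, the volume of the set of transformations that are nearly optimal at rate $p$. Their main proposition states that, for uniform inlier and outlier distributions and 2D translations, the minimum lies at the true rate. We give a short proof under the two conventions of their analysis: inliers are denser than outliers, and the image border is ignored. We show that a transformation that is nearly optimal at the true rate is nearly optimal at every rate. The proof needs no formula for the intersection of two discs and no differentiation. It yields a global minimum, where the original argument yields a local one, and the minimizer is unique unless the volume is constant. Under the same conventions, it applies unchanged to connected families of affinities and homographies.

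## 1. Introduction

Point matches between two images usually mix *inliers*, which follow a common transformation up to noise, with *outliers*, which do not. Inlier rate estimation (IRE), introduced by Litman *et al.* [1], seeks the proportion $p^\star$ of inliers before a transformation is chosen. For each candidate rate $p$, it forms the set $\Omega_\delta(p)$ of transformations whose $p$-quantile error is within $\delta$ of the best possible. It returns the rate at which this set has the smallest volume.

We explain this rule by the inclusion
$$\Omega_\delta(p^\star)\subseteq\Omega_\delta(p),$$
which can be checked one transformation at a time.

The idea is to balance a gain against a loss. With the extra tolerance $\delta$, a transformation gains matches from the uniform background. If it is misplaced, it loses matches from the inlier disc. It is nearly optimal when the gain covers the loss. As the error radius grows past the inlier noise radius, the gain grows and the loss does not. When the radius shrinks to a fraction $\kappa$ of the noise radius, at least that fraction of the gain remains, and less than that fraction of the loss. In both directions the gain still covers the loss.

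### 1.1. Prior work

**Robust estimation.** RANSAC [3] fits a model using a prescribed error threshold. RECON [4] and IRE are two ways of avoiding that input. The only earlier proof of the IRE proposition that we know is the one in [1] and its supplement [2]. It identifies $\Omega_\delta(p)$, for translations, with a disc of radius $d_{\max}(p)$. That radius is defined implicitly through the closed-form area of the intersection of two discs. Implicit differentiation on both sides of $p^\star$ then gives a local minimum over a region of parameters, drawn in [1, Figure 4].

The model, its expression through areas, and the membership test (4) below come from [1]. That paper also conjectures an extension to other transformation groups, and suggests averaging over the source point to obtain it [1, Section 5].

**Convex geometry.** Both of our geometric tools are classical. One is the contraction of a convex set towards one of its points, the standard way to compare its intersections with concentric balls. The other is Jordan's inequality, $\theta<\frac{\pi}{2}\sin\theta$ for $0<\theta<\frac{\pi}{2}$, which follows from the strict concavity of the sine.

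### 1.2. Contributions

The main contribution is a proof of [1, Proposition 1] in which one elementary area inequality replaces the study of $d_{\max}$. Within the model of [1], two improvements come at no extra cost. First, the minimum is global for every $\delta>0$, so there is no region of validity to determine. Second, the inequality can be averaged over source points, so the transformations need not be translations. We also show by example that the global statement can fail if the image border is taken into account.

## 2. Method

**Preliminary definitions.** The images are $I_1=I_2=[0,1]^2$. A match is a pair $(x,x')\in I_1\times I_2$, and its error under a map $t:I_1\to\mathbb R^2$ is $\|x'-t(x)\|$. We write $B_s(y)$ for the closed disc of radius $s$ about $y$, and $|\cdot|$ for area.

The search space $\mathcal T$ is a family of maps, identified with a connected set of parameters in $\mathbb R^\eta$, such that $t(x)$ is continuous in $(t,x)$. It carries a finite Borel measure $\mathrm{Vol}$ that is positive on nonempty relatively open sets. The main example is a rectangle of 2D translations, measured by area.

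**The estimator.** Let $p_t(s)$ be the mass of the matches whose error under $t$ is at most $s$, as specified in Section 3.2. For $0<p\le1$ and $\delta>0$, set
$$r_t(p)=\min\{s\ge 0: p_t(s)=p\},\qquad r_{\min}(p)=\min_{t\in\mathcal T}r_t(p),$$
$$\Omega_\delta(p)=\{t\in\mathcal T: r_t(p)\le r_{\min}(p)+\delta\},\qquad V_\delta(p)=\frac{\mathrm{Vol}(\Omega_\delta(p))}{\mathrm{Vol}(\mathcal T)}.$$
IRE returns a minimizer of $V_\delta$. We omit the rate $p=0$, where $V_\delta$ takes its largest possible value, $1$.

## 3. Theoretical Justification

### 3.1. Generative model

Fix a true transformation $t^\star\in\mathcal T$, an inlier rate $p^\star\in(0,1]$, and a noise radius $R>0$ with $\pi R^2<1$ (denoted $r^\star$ in [1]). The source point $x$ has an arbitrary distribution on $I_1$. With probability $p^\star$, its target is uniform on the inlier disc $K_x=B_R(t^\star(x))$. Otherwise the target is uniform on the rest of the image. The densities on and off $K_x$ are therefore
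$$a=\frac{p^\star}{\pi R^2},\qquad b=\frac{1-p^\star}{1-\pi R^2}.$$

We keep the two conventions used in the proof in [1].

- **(A1) Inliers are denser than outliers:** $c:=a-b>0$. This is assumed explicitly there.
- **(A2) The image border is ignored:** given $x$, a disc $B$ has mass $b|B|+c|K_x\cap B|$. This is Equation (15) there.

Section 4.3 examines the role of (A2).

### 3.2. Probabilities as areas

Writing $\mathbb E$ for the average over $x$, we have
$$p_t(s)=\pi b s^2+c\,\mathbb E\,|K_x\cap B_s(t(x))|. \tag{1}$$
This function of $s$ is continuous and nondecreasing. It starts at $0$ and is at least $b+c\pi R^2=1$ for large $s$, so $r_t(p)$ is well defined.

The intersection of two discs is no larger than the smaller disc, with equality when they are concentric. Hence
$$p_t(s)\le p_{t^\star}(s)=\pi b s^2+\pi c\min(s,R)^2. \tag{2}$$
Thus $t^\star$ is optimal at every rate, and $r=r_{\min}(p)$ satisfies $p_{t^\star}(r)=p$. On $[0,R]$ we have $p_{t^\star}(s)=p^\star s^2/R^2$, so
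$$0<r<R \ \text{ if } p<p^\star,\qquad r=R\ \text{ if } p=p^\star,\qquad r>R\ \text{ if } p>p^\star. \tag{3}$$
By continuity and monotonicity of $p_t$,
$$t\in\Omega_\delta(p)\iff p_t(r+\delta)\ge p_{t^\star}(r). \tag{4}$$

### 3.3. The minimum at the true inlier rate

**Proposition 1.** *In the uniform model with (A1) and (A2), for every $\delta>0$ and $p\in(0,1]$,*
$$\Omega_\delta(p^\star)\subseteq\Omega_\delta(p).$$
*Consequently $p^\star$ is a global minimizer of $V_\delta$. It is the only minimizer unless $V_\delta\equiv1$.*

*Proof.* Fix $p\ne p^\star$ and put $r=r_{\min}(p)$. For a transformation $t$ and a source point $x$, define
$$A(s)=|K_x\cap B_{s+\delta}(t(x))|,\qquad D(s)=\pi\min(s,R)^2-A(s).$$
By (1) and (2), the gain minus the loss is
$$S_t(s):=p_t(s+\delta)-p_{t^\star}(s)=\pi b\delta(2s+\delta)-c\,\mathbb E\,D(s). \tag{5}$$
By (4), the inclusion will follow from
$$S_t(R)\ge0\ \Longrightarrow\ S_t(r)>0. \tag{6}$$

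**Overestimates.** If $p>p^\star$, then $r>R$, and $b>0$ because $p^\star<1$. The first term of (5) is strictly larger at $r$ than at $R$. Also $D(r)\le D(R)$, because $A$ is nondecreasing. Hence $S_t(r)>S_t(R)$.

**Underestimates.** If $p<p^\star$, then $r=\kappa R$ with $0<\kappa<1$. We claim that for every $x$,
$$D(r)<\kappa D(R). \tag{7}$$
Since $2r+\delta\ge\kappa(2R+\delta)$, averaging (7) gives $S_t(r)>\kappa S_t(R)$, as required. To prove (7), write $y=t(x)$.

*Suppose $y\in K_x$.* The contraction towards $y$ with ratio $\frac{r+\delta}{R+\delta}\in(\kappa,1)$ maps $K_x$ into itself and $B_{R+\delta}(y)$ onto $B_{r+\delta}(y)$. As $A(R)>0$, this gives $A(r)>\kappa^2A(R)$. Therefore $D(r)<\kappa^2D(R)\le\kappa D(R)$, since $D(R)\ge0$.

*Suppose $y\notin K_x$.* Then $K_x$ lies strictly on one side of a line through $y$. A circle about $y$ therefore meets $K_x$, if at all, in an arc smaller than a semicircle, whose chord is at most $2R$. By Jordan's inequality, this arc is shorter than $\pi R$. Integrating over the radii from $r+\delta$ to $R+\delta$ gives $A(R)-A(r)<\pi R(R-r)$. Therefore
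$$D(r)\le\pi r^2-\kappa A(r)<\pi r^2+\pi r(R-r)-\kappa A(R)=\kappa D(R).$$
This proves (7), and with it (6) and the inclusion.

**Uniqueness.** If $\Omega_\delta(p^\star)=\mathcal T$, the inclusion gives $V_\delta\equiv1$. Suppose otherwise. By bounded convergence, $S_t(s)$ is continuous in $t$. So $\Omega_\delta(p^\star)$ is a closed proper subset of $\mathcal T$ containing $t^\star$. By (6), it lies in the open set
$$U=\{t:S_t(r)>0\}\subseteq\Omega_\delta(p).$$
Since $\mathcal T$ is connected, $\Omega_\delta(p^\star)\neq U$. Thus $U\setminus\Omega_\delta(p^\star)$ is open and nonempty, so it has positive volume, and $V_\delta(p)>V_\delta(p^\star)$. $\square$

## 4. Examples

We now specialize the result and examine the border convention. The proof above uses nothing from this section.

### 4.1. 2D translation

Taking $\mathcal T$ to be a rectangle of translations gives the proposition of [1]. Here the constant case is easy to recognize.

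If $\pi b(R+\delta)^2\ge p^\star$, the background term of (1) alone places every translation in $\Omega_\delta(p^\star)$. Then $V_\delta\equiv1$, so the exception in Proposition 1 is necessary.

If $\pi b(R+\delta)^2<p^\star$, no translation with $\|t-t^\star\|\ge2R+\delta$ belongs to $\Omega_\delta(p^\star)$, because its intersection term vanishes. As soon as $\mathcal T$ contains such a translation,
$$\operatorname*{argmin}_{p}V_\delta(p)=\{p^\star\}.$$
In this case the same conclusion holds for the whole plane of translations, with unnormalized area in place of $V_\delta$. To see this, apply the result to a rectangle containing $B_{2R+\delta}(t^\star)$, which contains all of $\Omega_\delta(p^\star)$.

### 4.2. 2D affine and 2D homography

Proposition 1 applies to any bounded connected open set of affine parameters containing $t^\star$, with Lebesgue measure. It applies likewise to homographies that have no pole on $I_1$. For these families, under uniform noise with (A1) and (A2), this proves the extension conjectured in [1, Section 5]. No assumption on the distribution of source points is needed.

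### 4.3. 2D translation with the image border

Suppose that $B_m(t^\star(x))\subseteq I_2$ almost surely, for some margin $m\ge R$. Use a tilde for quantities computed from the exact probabilities, in which discs are clipped to $I_2$. For translations,
$$\tilde p_t(s)\le p_t(s),\qquad\text{with equality if }\|t-t^\star\|+s\le m. \tag{8}$$

**The comparison survives away from the border.** Assume $\Omega_\delta(p^\star)\ne\mathcal T$, and let $d$ be the supremum of $\|t-t^\star\|$ over $\Omega_\delta(p^\star)$. Let $p\ne p^\star$ and $r=r_{\min}(p)$ satisfy
$$d+\max(r,R)+\delta<m.$$
By (8), clipping does not change the optimal radii at $p$ and $p^\star$, and can only remove transformations from the two sets $\Omega_\delta$. It removes none from the open set
$$W=\{t:\|t-t^\star\|+\max(r,R)+\delta<m\}\supseteq\Omega_\delta(p^\star).$$
So $\tilde\Omega_\delta(p^\star)=\Omega_\delta(p^\star)\subseteq U\cap W\subseteq\tilde\Omega_\delta(p)$. The uniqueness argument, with $U\cap W$ in place of $U$, gives $\tilde V_\delta(p)>\tilde V_\delta(p^\star)$.

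**The global statement can fail without (A2).** Let $t^\star$ be the identity, let $x$ be uniform on $[0.4,0.6]^2$, and let $\mathcal T$ consist of the translations by $(t_1,t_2)\in[-1,1]^2$. Take $R=p^\star=\frac14$ and $\delta=\frac1{20}$. Then $m=0.4=R+3\delta$. Also $b\approx0.93$ and $c\approx0.34$, so $0<c<b$.

If $\|t\|\le2\delta$, the disc $B_{R+\delta}(t(x))$ lies in $I_2$ and contains $B_{R-\delta}(x)$. Hence $D(R)\le2\pi R\delta$ and $S_t(R)\ge2\pi R\delta(b-c)>0$. It follows that $\tilde\Omega_\delta(p^\star)$ has area at least $4\pi\delta^2$.

On the other hand, the displacement $x'-x$ has support $[-0.6,0.6]^2$, so
$$\tilde r_t(1)=\sqrt{(0.6+|t_1|)^2+(0.6+|t_2|)^2}\ \ge\ 0.6\sqrt2+\frac{|t_1|+|t_2|}{\sqrt2},$$
with equality at $t=0$. Thus $\tilde\Omega_\delta(1)$ lies in the square $|t_1|+|t_2|\le\sqrt2\,\delta$, which has area $4\delta^2$. Hence $\tilde V_\delta(1)<\tilde V_\delta(p^\star)$. The global statement of [1, Proposition 1] must therefore be read with the convention (A2) that its proof uses.

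## 5. Discussion and Future Work

In the uniform model with (A1) and (A2), the true inlier rate minimizes the IRE volume because its set of nearly optimal transformations is contained in all the others. The shape of these sets plays no role, which is why translations and homographies are handled by the same argument.

Uniformity of the noise is used in (1), where mass becomes area. We have not treated Gaussian inlier noise, nor the errors caused by using finitely many matches and a finite sample of $\mathcal T$. For the latter, a quantitative form of (6) would be a natural starting point.
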